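# Almost Every Composition of Binary Operations Is Learnable from Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzilai, Wolf and Basri (2026) proved that reinforcement learning with verifiable rewards (RLVR) learns a composition of tasks if every correct step has a uniform advantage. We show that, in their model, RLVR typically succeeds even though this advantage is exponentially small. For all but a vanishing fraction of libraries of binary operations on $N$ values, it learns every composition of every length $S$. It does so with $\tilde O(NS^4)$ rollouts, from any base model that gives each correct step constant probability, without a curriculum or intermediate feedback. For almost every library of *reversible* operations, exponentially many rollouts are necessary. The cause of the difference is information loss: a many-to-one step can merge a wrong chain with the correct one, which gives partial credit to correct suffixes. For arbitrary tasks with pairwise independent outputs, we also prove a two-sided law. One statistic of the base model, its *handover advantage*, determines the training time at fixed accuracy up to a factor of $S$ and logarithms.

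## 1 Introduction

RLVR trains a model on the correctness of its final answer. Suppose that a problem requires $S$ successive choices among $J$ tasks, and that the base model chooses uniformly. It then produces the correct chain of thought (CoT) with probability $J^{-S}$. When can outcome feedback find that chain with polynomially many rollouts?

Barzilai, Wolf and Basri (2026), henceforth BWB, introduced a model for this question. Their *task-advantage ratio* compares the success probability when a task is selected with the success probability when it is not. If the ratio stays above $1+\alpha$ for correct tasks and below $1$ for the others, RLVR converges in a number of iterations proportional to $1+1/\alpha$. They compute an exponentially small $\alpha$ for parity. They obtain a constant $\alpha$ by postulating that the model recovers from each mistake with a fixed probability. This leaves open which actual tasks permit recovery, which of the two examples is typical, and whether success can be predicted from the base model.

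We answer these questions for tasks that combine a running value with the next operand in the prompt. The typical problem resembles neither example. Its margin $\alpha$ is exponentially small, as for parity, yet RLVR learns it in polynomial time. The last step has a large advantage, and each learned step passes an advantage to the one before it.

**Contributions.**

- In Theorem 5.2, we bound the training time from above and below in terms of the handover advantage. The tasks are arbitrary, provided that distinct tasks have independent uniform outputs.
- In Theorem 5.4, we prove convergence under an approximate spectral condition on the library. The base model needs to cover only the stretches between lossy steps.
- In Theorem 5.5, we deduce that for almost every library of binary operations, all compositions are learnable. The bound counts rejected rollouts as well as accepted ones.
- In Section 6, we prove exponential lower bounds for reversible tasks and give an explicit arithmetic family that exhibits both behaviors.

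## 2 Related Work

**RLVR beyond the coverage of the base model.** Outcome feedback can require exponentially many queries in the worst case (Mousavi-Hosseini and Erdogdu, 2026). Several positive results avoid this by using easier problems. These appear as simple examples in Ran-Milo et al. (2026), as mixed lengths in Huang et al. (2026), and as a self-generated curriculum in Rajaraman et al. (2026). The last of these reduces the coverage requirement to short blocks. We obtain a reduction of that kind with prompts of a single length and an unmodified update. Rubin and Ringel (2026) use spin-glass methods to study a different policy class, with a separate distribution for each local context.

**Learning to select tasks.** The closest work besides BWB is Chen et al. (2026). Their equality tasks have the same reward function as our reversible example in Proposition 6.1. For general verifiers, they bound population-flow times stage by stage under a no-cancellation assumption, with constants that can be exponential in the number of steps. We derive the signs of the updates from the tasks, and our finite-sample bounds are polynomial in $S$.

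**Random maps and permutations.** Compositions of permutations are hard for statistical queries (Wang et al., 2025; Giapitzakis et al., 2025). Cheng (2026) learns random automata from final labels with a dedicated algorithm. There the automaton is unknown, whereas we study how RLVR finds an unknown sequence of available tasks. The observation that a common suffix raises the collision probability of iterated random maps is known in cryptanalysis (Preneel and van Oorschot, 1995).

**Techniques.** Our idealized reward is a staircase function (cf. Abbe et al., 2022), namely a weighted, reversed LeadingOnes function. Keeping sampling noise small while a coordinate waits for its signal is standard for that benchmark (e.g., Adak and Witt, 2025). We use the performance-difference argument of Kakade and Langford (2002) to obtain gradient domination (cf. Agarwal et al., 2021). Letting a reference policy finish a learner's prefix is familiar from Ross and Bagnell (2014). Here it only defines a statistic and plays no part in training.

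## 3 Where Partial Credit Comes From

**Definition 3.1 (Library).** Let $\mathcal V$ be a set of $N\ge2$ values and $\mathcal C$ a finite set of operands. A library consists of $J\ge2$ tasks $\sigma_j:\mathcal V\times\mathcal C\to\mathcal V$. The tasks are *binary operations* if $\mathcal C=\mathcal V$. Let
$$\kappa_j=\mathbb P\big(\sigma_j(y,c)=\sigma_j(y',c)\big),\qquad b_j=(N-1)\kappa_j,$$
where $c$ is uniform and $(y,y')$ is an independent uniform pair of distinct values. Task $j$ is *reversible* if $b_j=0$, that is, if every $\sigma_j(\cdot,c)$ is a permutation. Otherwise it is *lossy*.

The intuition for our results is as follows. After a wrong step, the model's value is essentially unrelated to the true one. Each later correct step merges the two with probability about $\kappa_j$, and merged values stay equal under correct steps. A random operation has $\kappa_j\approx1/N$. A chain whose last $i\ll N$ steps are correct therefore succeeds with probability about $(i+1)/N$, so getting only the last step right doubles the reward. Reversible steps never merge distinct values and give no such credit.

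## 4 Setting and Preliminaries

**Generation and verification.** A prompt $(y_0,c_1,\dots,c_S)$ is uniform on $\mathcal V\times\mathcal C^S$. A composition $a\in[J]^S$ produces $y_s=\sigma_{a_s}(y_{s-1},c_s)$. The target composition $\tau$ produces $y_s^*$ from the same prompt. The verifier returns $V=\mathbf 1[y_S=y_S^*]$. As in BWB, tokens carry the index of the task that produced them, and tasks ignore this tag. We write $\mathrm{last}(a)$ for the last step at which $a$ differs from $\tau$, with $\mathrm{last}(\tau)=0$.

**Model.** A policy $\pi$ draws each $a_s$ independently from a distribution $\pi_s$. The trained policy has $\pi_s=\mathrm{Softmax}(\theta_s)$ with $\theta_s\in\mathbb R^J$. This is the model of BWB, restricted to the tokens that tasks propose.

Let $R(\pi)=\mathbb P_\pi(V=1)$ and $p_s=\pi_s(\tau_s)$. Let $Q_s(j)$ be the success probability when step $s$ is forced to use task $j$. The base model is $\pi^0$, and $p_{\min}=\min_sp_s^0$.

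**Training.** At iteration $t$, rollouts are drawn on fresh prompts until $B$ have been accepted. The batch $a^1,\dots,a^B$ thus has the law $\mathbb P_{\pi^t}(\cdot\mid V=1)$ used in the analysis of BWB. The update is positive-only REINFORCE:
$$\theta^{t+1}_{s,j}=\theta^t_{s,j}+\frac\eta B\sum_{i=1}^B\big(\mathbf 1[a^i_s=j]-\pi^t_s(j)\big).$$
By Bayes' rule, the mean increment is $\eta g_{s,j}(\pi^t)$, where
$$g_{s,j}(\pi)=\pi_s(j)\,\frac{Q_s(j)-R(\pi)}{R(\pi)}.\tag{1}$$
We call $\eta T$ the *training time* of a run of $T$ iterations. For $\ell\ge1$ and $\delta\in(0,1)$, the run has *low noise at level $\ell$* if
$$\eta\le1,\qquad B\ge50\,\ell^2\eta^2T\log(2SJ/\delta).\tag{2}$$
A given training time can be reached with $\eta=1$ and a large batch, or with $B=1$ and a small step size. Either choice uses $BT=\tilde O((\eta T)^2)$ accepted rollouts. Throughout, $\tilde O$ hides factors polylogarithmic in the parameters and their inverses.

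**Assumptions.** We consider two classes of libraries.

**Definition 4.1 (Separated library).** A library is *separated* if, for all $j\ne j'$ and all $y,y'$, the pair $(\sigma_j(y,c),\sigma_{j'}(y',c))$ is uniform on $\mathcal V^2$ when $c$ is uniform.

For example, let $\mathcal V$ be an abelian group and $c=(x,v_1,\dots,v_J)$ with $v_j\in\mathcal V$. Then $\sigma_j(y,c)=f_j(y,x)+v_j$ is separated for every choice of the functions $f_j$.

Binary operations have too few operands to be separated, so they need an approximate notion. Let $\Phi_{jj'}$ be the linear operator on $\mathbb R^{\mathcal V^2}$ that sends the point mass at $(y,y')$ to the law of $(\sigma_j(y,c),\sigma_{j'}(y',c))$. Its idealization $\bar\Phi_{jj'}$ acts on point masses as follows.

- If $j\ne j'$, every pair goes to the uniform law on $\mathcal V^2$.
- If $j=j'$, an equal pair goes to a uniform equal pair. An unequal pair goes to a uniform equal pair with probability $\kappa_j$, and otherwise to a uniform unequal pair.

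**Definition 4.2 (Generic library).** Let $\nu\ge0$ and $1\le\Lambda\le N/2$. A library is *$(\nu,\Lambda)$-generic* if:

- **(G1)** $\|\Phi_{jj'}-\bar\Phi_{jj'}\|\le\nu$ in Euclidean operator norm, for all $j,j'$.
- **(G2)** $|N\,\mathbb P(\sigma_j(y,c)=\sigma_{j'}(y',c))-1|\le\nu$ for $j\ne j'$, where $y,y',c$ are independent and uniform.
- **(G3)** $\mathbb P_c(\sigma_j(y,c)=\sigma_{j'}(y',c))\le\Lambda/N$ whenever $(j,y)\ne(j',y')$.

Neither definition involves the target, its length, or the policy.

## 5 Main Results: Learning Without a Uniform Margin

### 5.1 A Two-Sided Law for Separated Libraries

The task-advantage ratio evaluates a step using the current policy's continuation. When that continuation is poor, the ratio misses signal that will appear later in training. We use the correct continuation instead.

**Definition 5.1 (Handover advantage).** For $s\in[S]$, let $r_s$ be the success probability when $y_s$ is overwritten by a fresh uniform value and all later steps follow $\tau$. Define
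$$h_s(\pi)=\frac{R(\pi_1,\dots,\pi_s,\tau_{s+1},\dots,\tau_S)}{r_s}-1.$$

Thus $h_s$ measures how much more useful the model's first $s$ steps are than a random guess. Given a reference solver, it can be estimated before training.

**Theorem 5.2.** Consider any separated library, target and base model. Fix $\epsilon\in(0,1/2]$ and set
$$h=\min\Big\{1,\ \min_{s:\,r_s\le1-\epsilon}h_s(\pi^0)\Big\},\qquad \ell=\log(eN/h).$$
Under (2), statements (a) and (b) hold with probability at least $1-\delta$.

**(a)** The final policy satisfies
$$R(\pi^T)\ge1-\epsilon-\frac{18\,S\log(1+4\eta T/p_{\min})}{h\,\eta T}.$$

**(b)** If $\eta T\le1/(20h\ell)$, then $R(\pi^T)\le1-\epsilon+2h$.

**(c)** Suppose that the base model is uniform. For all $\eta$ and $B$, with or without (2), the policy held after $q$ rollouts has expected reward at most
$$\min_s\ r_s\big(1+(q+1)h_s(\pi^0)\big).$$
In particular, its expected reward is at most $1-\epsilon+(q+1)h$.

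The proof is in Appendix B. Accuracy $1-2\epsilon$ is reached in training time $\tilde O(S/(h\epsilon))$, using $\tilde O(NS^2/(h\epsilon)^2)$ rollouts. When $h<\epsilon/4$, accuracy $1-\epsilon/2$ requires training time $\tilde\Omega(1/h)$. For separated libraries, an inverse-polynomial handover advantage is therefore both necessary and sufficient for efficient low-noise RLVR.

### 5.2 Almost Every Library

For generic libraries, we measure how well the base model covers the steps since the most recent lossy one.

**Definition 5.3 (Local coverage).** Let $\beta_s=\min(1,b_{\tau_s})$. Define
$$\mu_0=1,\qquad \mu_s=p_s\max(\mu_{s-1},\beta_s),\qquad \mu(\pi)=\min_s\mu_s.$$

If every task has $b_j\ge1/2$, then $\mu(\pi^0)\ge p_{\min}/2$ for every $S$.

**Theorem 5.4.** Let the library be $(\nu,\Lambda)$-generic, let $\mu=\mu(\pi^0)$, and suppose that
$$\nu+\nu^2\sqrt N\le\mu^2/4000.$$
Run RLVR with low noise at level $\ell=\log(e/\mu)$. With probability at least $1-2\delta$, it uses at most $\lceil8N(BT+\log(1/\delta))\rceil$ rollouts, and
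$$1-R(\pi^T)\le\frac{156\,\Lambda S^2\log(1+4\eta T/\mu)}{\mu\,\eta T}.$$
If $S\le N/(2\Lambda)$, then also $\mathbb P_{\pi^T}(a\ne\tau)\le2(1-R(\pi^T))$.

The difficulty is that the signal at an early step is exponentially small, while the deviation $\nu$ does not shrink with $S$. An additive perturbation bound cannot even determine the sign of the update. Appendix C shows that the deviation at each step is small *relative to the signal at that step*, throughout training.

**Theorem 5.5.** Let $N$ be sufficiently large and $2\le J\le N$. All but an $O(1/N)$ fraction of the libraries of $J$ binary operations on $N$ values have the following property. For every length $S$, every target, every base model with $p_{\min}\ge N^{-1/5}$, and all $\epsilon,\delta\in(0,1/2)$, RLVR with suitable $\eta,B,T$ reaches accuracy $1-\epsilon$ with probability at least $1-\delta$, using
$$\tilde O\!\left(\frac{N S^4}{p_{\min}^2\,\epsilon^2}\right)$$
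rollouts. If $S\le cN/\log N$ for an absolute constant $c>0$, the final policy also produces the entire correct CoT with probability at least $1-2\epsilon$.

The proof is in Appendix D. The target and base model may be chosen after seeing the library. In particular, the base model may prefer a wrong task at every step.

For comparison, fix $J$ and take the uniform base model. Choosing the first task correctly changes the success probability by at most $2(1/J+2\nu)^{S-1}$ (Lemma C.3), so the bound of BWB is exponential in $S$. The factor $N$ in our bound is necessary up to logarithms once $J^S\ge N$. Indeed, (G3) gives $R(\pi^0)\le J^{-S}+2\Lambda/N$, and here $\Lambda=O(\log N)$.

## 6 Which Compositions Remain Hard?

### 6.1 Reversible and Lossy Arithmetic

**Proposition 6.1.** Let $N$ be prime, $\mathcal V=\mathbb F_N$, $c=(v_1,\dots,v_J)\in\mathbb F_N^J$, and $\sigma_j(y,c)=y^k+v_j$ with $k\ge1$.

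1. If $\gcd(k,N-1)>1$, then $h\ge\epsilon p_{\min}/S$. Hence RLVR reaches accuracy $1-2\epsilon$ with $\tilde O(NS^4/(p_{\min}^2\epsilon^4))$ rollouts.
2. If $\gcd(k,N-1)=1$ and the base model is uniform, then for all $\eta$ and $B$ the expected accuracy after $q$ rollouts is at most $1/N+(q+1)J^{-S}$.

The proof is in Appendix E. For odd $N$, RLVR learns the nonlinear recurrence $y^2+v_j$ exponentially faster than the linear recurrence $y+v_j$. From a uniform base model, both have coverage $J^{-S}$, and (3) below shows that both have margin $\alpha\le NJ^{1-S}$. The case $N=J=2$, $k=1$ has the reward function of the parity example in BWB.

Accidental successes are essential in the lossy case. If the verifier accepted only the correct task sequence, a uniform base model would wait $J^S$ rollouts on average for its first reward.

### 6.2 What the Base Model Must Cover

A single long reversible stretch is enough to make a composition hard.

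**Theorem 6.2.** Let the library be $(\nu,\Lambda)$-generic with $\nu\le1/10$, and let it contain $K$ reversible tasks. Fix the target outside an interval of $k\ge1$ steps. Inside the interval, draw its tasks independently and uniformly from the reversible ones. Consider any learner that adaptively chooses $q$ compositions, observes only the verifier's bit for each on a fresh prompt, and outputs a policy. Its expected accuracy is at most
$$\frac{\Lambda S}{N}+2(q+1)\Big(\frac1K+\nu\Big)^k.$$

The proof is in Appendix F. The theorem covers RLVR with any hyperparameters and any base model independent of the hidden tasks. By Lemma D.1, almost every library of reversible binary operations is generic with $\nu=o(1)$ and $\Lambda=O(\log N)$. For fixed $J$ and $S=o(N/\log N)$, constant accuracy then requires $\Omega((J-o(1))^S)$ rollouts.

## 7 Discussion

Outcome rewards can teach a chain that the base model essentially never samples. What the base model must supply is an intermediate result slightly better than chance at each step that matters. Lossy steps renew this advantage, while along reversible stretches it decays multiplicatively.

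Our results have limits. The two-sided law is proved only for separated libraries. For random binary operations, Theorem 5.4 needs local coverage of at least $N^{-1/4}$ up to logarithms, and we do not determine the exact threshold. The cost is polynomial in $N$, so it is prohibitive when answers are long. Tasks read one running value and a fresh uniform operand, and tasks that retain the whole history need not merge. Finally, updates that normalize each prompt separately have a different mean and are not covered.

## References

- Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. The merged-staircase property. COLT, 2022.
- Adak, S. and Witt, C. A runtime analysis of the multi-valued compact genetic algorithm on generalized LeadingOnes. arXiv:2501.09514, 2025.
- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods. JMLR, 2021.
- Barzilai, D., Wolf, Y., and Basri, R. When is compositional reasoning learnable from verifiable rewards? arXiv:2602.07992, 2026.
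- Chen, G., Yu, Z., et al. The matched-outcome paradox: Minimax topologies for credit assignment in verifiable RL. arXiv:2612.28033, 2026.
- Cheng, Y. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
- Giapitzakis, G., et al. On the statistical query complexity of learning semiautomata: A random walk approach. arXiv:2510.04115, 2025.
- Huang, Y., Wen, Z., et al. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Mousavi-Hosseini, A. and Erdogdu, M. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
- Preneel, B. and van Oorschot, P. MDx-MAC and building fast MACs from hash functions. CRYPTO, 1995.
- Rajaraman, N., et al. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026.
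- Ran-Milo, Y., Alexander, Y., Mendel, S., and Cohen, N. Outcome-based RL provably leads transformers to reason, but only with the right data. arXiv:2601.15158, 2026.
- Ross, S. and Bagnell, J. A. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
- Rubin, N. and Ringel, Z. RLVR landscapes for iterated multiplications can be benign: Insights from spin-glass theory. arXiv:2609.28625, 2026.
- Tropp, J. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- Wang, Z., et al. Learning compositional functions with transformers from easy-to-hard data. arXiv:2505.23683, 2025.

## A. A Convergence Lemma

Assume (2), and set $\zeta=1/(10\ell)$ and $\xi=1+1/(2\ell)$. Since $\zeta\le1/10$, we have $e^{4\zeta}\le1+5\zeta=\xi\le2$.

The noise $\theta^t_{s,j}-\theta^0_{s,j}-\eta\sum_{t'<t}g_{s,j}(\pi^{t'})$ is a sum of $tB$ martingale differences, each confined to an interval of length $\eta/B$. By the maximal Azuma–Hoeffding inequality, its absolute value exceeds $\zeta$ at some $t\le T$ with probability at most
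$$2\exp\big(-2\zeta^2B/(\eta^2T)\big)\le\delta/(SJ).$$
Let $\Omega$ be the event that this happens for no pair $(s,j)$. Then $\mathbb P(\Omega)\ge1-\delta$.

**Lemma A.1.** Let $\mathcal P=\{\pi:p_s\ge(p_s^0)^\xi\text{ for all }s\}$. Suppose that $\gamma>0$ and a function $\mathcal E\ge0$ satisfy the following for all $\pi\in\mathcal P$:

- **(C1)** $g_{s,j}(\pi)\le0$ for all $s$ and all $j\ne\tau_s$.
- **(C2)** $\sum_sg_{s,\tau_s}(\pi)\ge\gamma\,\mathcal E(\pi)$.
- **(C3)** $\mathcal E(\pi')\le6\,\mathcal E(\pi)$ whenever $p'_s\ge p_s^2$ for all $s$.

Then on $\Omega$ we have $\pi^t\in\mathcal P$ for all $t\le T$, and
$$\mathcal E(\pi^T)\le\frac{6S\log(1+4\eta T/p_{\min})}{\gamma\,\eta T}.$$

*Proof.* Define the odds against the correct task and its accumulated drift:
$$o_s=\frac{1-p_s}{p_s}=\sum_{j\ne\tau_s}e^{\theta_{s,j}-\theta_{s,\tau_s}},\qquad D^t_s=\eta\sum_{t'<t}g_{s,\tau_s}(\pi^{t'}).$$
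Suppose that all iterates before time $t$ lie in $\mathcal P$. By (C1) and $\sum_jg_{s,j}=0$, the sequence $D_s$ is nondecreasing up to time $t$. On $\Omega$, for every $t'\le t$,
$$o^t_s\le e^{4\zeta-(D^t_s-D^{t'}_s)}\,o^{t'}_s\le\xi\,o^{t'}_s.$$
Bernoulli's inequality $1+\xi o\le(1+o)^\xi$ gives $p^t_s\ge(p^{t'}_s)^\xi$. Taking $t'=0$ shows that $\pi^t\in\mathcal P$. By induction, these bounds hold for all $t'\le t\le T$.

Next,
$$g_{s,\tau_s}(\pi^t)=\mathbb P_{\pi^t}(a_s=\tau_s\mid V=1)-p_s^t\le1-p^t_s\le o^t_s\le2e^{-D^t_s}/p_{\min}.$$
Since $e^x-1\le2x$ on $[0,1]$, it follows that $e^{D^{t+1}_s}-e^{D^t_s}\le4\eta/p_{\min}$. Hence $D^T_s\le\log(1+4\eta T/p_{\min})$. Summing over $s$ and using (C2),
$$\gamma\eta\sum_{t<T}\mathcal E(\pi^t)\le S\log(1+4\eta T/p_{\min}).$$
Finally, $p_s^T\ge(p_s^t)^2$, so (C3) gives $\mathcal E(\pi^T)\le6\mathcal E(\pi^t)$ for every $t<T$. ∎

**Counting rollouts.** In both applications, $R\ge1/N$ on $\mathcal P$. While the policy stays in $\mathcal P$, the acceptance indicators dominate independent Bernoulli$(1/N)$ variables. By a Chernoff bound, $\lceil8N(BT+\log(1/\delta))\rceil$ such variables contain at least $BT$ successes with probability at least $1-\delta$.

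## B. Proof of Theorem 5.2

Set $r_0=1$, and define
$$d_s=r_{s-1}-r_s,\qquad u_s(\pi)=\sum_{i\le s}d_i\,p_ip_{i+1}\cdots p_s,\qquad W_s=p_{s+1}\cdots p_S.$$

**Lemma B.1.** In a separated library, $R(a)=r_{\mathrm{last}(a)}$, and $1=r_0\ge r_1\ge\dots\ge r_S=1/N$.

*Proof.* Separation makes $\sigma_j(y,c)$ uniform for every $j$ and $y$, so each $y_s^*$ is uniform. For $s\ge1$, $r_s$ is therefore the probability that the target's remaining steps send a uniform pair to equal answers. After a wrong step $s$, the pair $(y_s,y_s^*)$ is uniform and independent of later operands. This proves the first claim.

Let $F_s$ be the random map computed by target steps $s+1,\dots,S$. For a uniform $y$ and $s\ge2$,
$$r_{s-1}=\mathbb E_{F_s,c_s}\sum_z\mathbb P_y\big(F_s(\sigma_{\tau_s}(y,c_s))=z\big)^2\ge\mathbb E_{F_s}\sum_z\mathbb P_y\big(F_s(y)=z\big)^2=r_s,$$
by Jensen's inequality over $c_s$. The values at the two ends are immediate. ∎

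Telescoping and averaging over $a$ give
$$R(\pi)=\frac1N+\sum_{i=1}^Sd_i\,p_ip_{i+1}\cdots p_S,\qquad d_i\ge0,\quad\sum_id_i\le1.\tag{3}$$
Setting $p_i=1$ for $i>s$ yields the reward $r_s+u_s$. Consequently,
$$h_s=u_s/r_s,\qquad W_sr_s\le R\le r_s+u_s.\tag{4}$$
By (3), $Q_s(\tau_s)-Q_s(j)=W_su_s/p_s$ for every $j\ne\tau_s$. Thus (1) becomes
$$g_{s,\tau_s}=(1-p_s)\frac{W_su_s}R,\qquad g_{s,j}=-\pi_s(j)\frac{W_su_s}R\quad(j\ne\tau_s).\tag{5}$$
The steps with $r_s\le1-\epsilon$ form a nonempty suffix $\{s_0,\dots,S\}$. For these steps $\sum_{i\le s}d_i\ge\epsilon$, so $h>0$. They also satisfy $u_s(\pi^0)\ge h/N\ge e^{-\ell}$.

**Proof of (a).** Apply Lemma A.1 with $\mathcal E(\pi)=1-\prod_{s\ge s_0}p_s$. Condition (C1) follows from (5), and (C3) follows from $1-x^2\le2(1-x)$.

Let $\pi\in\mathcal P$ and $s\ge s_0$. The weights $d_i$ have total mass at most one, so Jensen's inequality gives
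$$u_s(\pi)\ge u_s(\pi^0)^\xi\ge e^{-1/2}u_s(\pi^0).$$
Hence $h_s(\pi)\ge h/2$. By (4) and (5),
$$\sum_sg_{s,\tau_s}\ge\sum_{s\ge s_0}(1-p_s)W_s\frac{h_s}{1+h_s}\ge\frac h3\sum_{s\ge s_0}(1-p_s)W_s=\frac h3\,\mathcal E(\pi).$$
This is (C2) with $\gamma=h/3$. Lemma B.1 gives $1-R\le\epsilon+\mathcal E$, which proves (a).

**Proof of (b).** The claim is trivial if $h=1$. Otherwise, choose $s\ge s_0$ with $h_s(\pi^0)=h$. We show by induction that on $\Omega$, $u_s(\pi^t)\le2u_s(\pi^0)$ for all $t\le T$.

Assume this before time $t$. The quantity $W_iu_i$ is nondecreasing in $i$. For $i\le s$ and $j\ne\tau_i$, equations (4) and (5) therefore give, at all earlier times,
$$g_{i,\tau_i}-g_{i,j}\le2W_su_s/R\le2h_s\le4h.$$
The gap $\theta_{i,\tau_i}-\theta_{i,j}$ has thus grown by at most $4h\eta T+2\zeta\le4\zeta$.

Put $\xi'=e^{-4\zeta}\le1$. Then $1+o_i^t\ge1+\xi'o_i^0\ge(1+o_i^0)^{\xi'}$, so $p_i^t\le(p_i^0)^{\xi'}$. By concavity,
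$$u_s(\pi^t)\le u_s(\pi^0)^{\xi'}\le e^{4\zeta\ell}u_s(\pi^0)\le2u_s(\pi^0).$$
This closes the induction, and (4) gives $R(\pi^T)\le r_s(1+2h)\le1-\epsilon+2h$.

**Proof of (c).** Fix $s$. Consider a null environment that accepts $a$ with probability $R^\circ(a)=r_{\max(s,\mathrm{last}(a))}\le r_s$. This probability does not depend on $a_1,\dots,a_s$, and
$$0\le R(a)-R^\circ(a)\le\sum_{i\le s}d_i\,\mathbf 1[a_i=\tau_i,\dots,a_s=\tau_s].$$
The uniform base model and the update rule are symmetric under relabeling the tasks separately at each step. In the null run, $(a_1,\dots,a_s)$ is therefore marginally uniform in every rollout. The expected difference above is at most $u_s(\pi^0)$.

The update uses only task choices and verifier bits. We can thus couple the real and null runs so that they agree until their bits first differ. Treat the evaluation of the final policy as rollout $q+1$. The runs disagree with probability at most $(q+1)u_s(\pi^0)$, so the real rollout succeeds with probability at most $r_s+(q+1)u_s(\pi^0)$. Now apply (4). ∎

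## C. Proof of Theorem 5.4

### C.1 Additional Notation

Put $n=\sqrt{N-1}$ and $\lambda=\nu+\nu^2\sqrt N$. In $\mathbb R^{\mathcal V^2}$, let $e_0$ be the constant vector $1/N$, and let $e_1=(\mathbf 1_{\{y=y'\}}-e_0)/n$. These two vectors are orthonormal.

Decompose a probability law $X$ on pairs and a function $H$ on pairs as
$$NX=e_0+\frac mn\,e_1+Y,\qquad H=\text{const}\cdot e_0+n(we_1+G),$$
with $Y$ and $G$ orthogonal to $e_0$ and $e_1$. Then
$$m=N\,\mathbb P_X(y=y')-1\in[-1,N-1].$$
The coefficient $w$ is the mean of $H$ on equal pairs minus its mean on unequal pairs. For two laws $X$ and $X'$,
$$N\langle H,X-X'\rangle=w(m-m')+n\langle G,Y-Y'\rangle.\tag{6}$$

For a policy $\pi$, let $X_s$ be the law of $(y_s,y_s^*)$, with components $(m_s,Y_s)$. Let $H_s$ be the probability of eventual acceptance from a given pair after step $s$, with components $(w_s,G_s)$. Then
$$X_s=\sum_j\pi_s(j)\,\Phi_{j\tau_s}X_{s-1},\qquad H_{s-1}=\sum_j\pi_s(j)\,\Phi_{j\tau_s}^\top H_s.$$
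The boundary values are $(m_0,Y_0)=(N-1,0)$ and $(w_S,G_S)=(1,0)$. Also $Q_s(j)=\langle H_s,\Phi_{j\tau_s}X_{s-1}\rangle$ and $NR=1+m_S$. A law is *reachable* if it equals $X_s$ for some policy and some $s$.

### C.2 Bounds for All Policies

**Lemma C.1.** Let $X'=\Phi_{jj'}X$, $H'=\Phi_{jj'}^\top H$ and $\chi=\mathbf 1[j=j']$. Then:

1. $\|Y'\|\le\nu(1+|m|/n+\|Y\|)$.
2. $|m'-\chi(b_j+(1-\kappa_j)m)|\le\nu(1+|m|+n\|Y\|)$.
3. $\chi(m+1)\le m'+1\le\chi(m+1)+\Lambda$.
4. Both $|w'-\chi(1-\kappa_j)w|$ and $\|G'\|$ are at most $\nu(|w|+\|G\|)$.

*Proof.* By its definition, $\bar\Phi_{jj'}$ annihilates the orthogonal complement of $e_0,e_1$, and
$$\bar\Phi_{jj'}e_0=e_0+\chi\frac{b_j}ne_1,\qquad\bar\Phi_{jj'}e_1=\chi(1-\kappa_j)e_1.$$
Let $E=\Phi_{jj'}-\bar\Phi_{jj'}$, so that $\|E\|\le\nu$. This gives part 1. Together with $\Phi_{jj'}^\top e_0=e_0$, it also gives part 4.

For part 2, write $m'=n\langle e_1,\Phi_{jj'}(NX)\rangle$. The term $n\langle e_1,Ee_0\rangle$ has absolute value at most $\nu$ when $j\ne j'$, by (G2). It vanishes when $j=j'$, by the definition of $\kappa_j$. The remaining error terms are bounded using $\|E\|\le\nu$.

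For part 3, a common task keeps an equal pair equal. In every other case, (G3) bounds the probability of equal outputs by $\Lambda/N$. ∎

**Lemma C.2.** If $\nu\le1/3$, then every policy satisfies $\|Y_s\|\le3\nu n$, $|w_s|\le1$ and $\|G_s\|\le2\nu$.

*Proof.* Since $|m|/n\le n$ and $n\ge1$, we have $\|Y_s\|\le\nu(2n+\|Y_{s-1}\|)$. Since $H_s$ takes values in $[0,1]$, we have $|w_s|\le1$, and hence $\|G_{s-1}\|\le\nu(1+\|G_s\|)$. Both norm bounds follow by induction. ∎

### C.3 Relative Error Bounds

In this subsection, $\mu\in(0,1]$ is any number with $\lambda\le\mu^2/1000$.

**Lemma C.3.** If $\mu(\pi)\ge\mu$, then for all $s\in[S]$,
$$m_s\ge\mu/2,\qquad1+m_{s-1}\le4m_s/\mu,\qquad\|Y_s\|\le2\nu+m_s/n,\tag{7}$$
$$0<w_s\le\prod_{i>s}(p_i+2\nu),\qquad\|G_s\|\le(8\nu/\mu)\,w_s.\tag{8}$$
Moreover, any two reachable laws satisfy
$$\big|\langle H_s,X-X'\rangle-w_s(m-m')/N\big|\le w_s/100.\tag{9}$$
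In particular, $|\langle H_s,X-X'\rangle|\le2w_s$.

*Proof.* Note that $p_s\ge\mu_s\ge\mu$. We prove by forward induction that
$$m_s\ge\mu_s-4\lambda,\qquad\|Y_s\|\le2\nu+m_s/n.$$
Both hold at $s=0$. Assume them at $s-1$, and write $m=m_{s-1}>0$. Let $(m^j,Y^j)$ be the components of $\Phi_{j\tau_s}X_{s-1}$. Lemma C.1 gives
$$\|Y^j\|\le2\nu(1+m/n)\ \text{ for all }j,\qquad|m^j|\le2\lambda(1+m)\ \text{ for }j\ne\tau_s,\tag{10}$$
as well as $m^{\tau_s}\ge\max\{m,\ b_{\tau_s}-2\lambda(1+m)\}$.

- If $m\le1$, then $m^{\tau_s}\ge\max(\mu_{s-1},\beta_s)-4\lambda$, and every other $m^j$ is at least $-4\lambda$. Hence $m_s\ge\mu_s-4\lambda\ge\mu/2$.
- If $m>1$, then $m_s\ge(p_s-4\lambda)m$. This is at least $\mu_s-4\lambda$ and at least $\mu m/2$.

In both cases $1+m\le4m_s/\mu$. Therefore
$$\|Y_s\|\le2\nu+(8\nu/\mu)\,m_s/n\le2\nu+m_s/n,$$
which completes the induction and proves (7).

We prove (8) by backward induction from $s=S$. If it holds at $s$, then $\|G_s\|\le w_s$. By (G3), $\kappa_j\le1/2$. Part 4 of Lemma C.1 gives
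$$(\mu/4)w_s\le(p_s/2-2\nu)w_s\le w_{s-1}\le(p_s+2\nu)w_s.$$
It also gives $\|G_{s-1}\|\le2\nu w_s\le(8\nu/\mu)w_{s-1}$.

Finally, by (6), (8) and Lemma C.2, the left side of (9) is at most
$$\frac nN\cdot\frac{8\nu w_s}\mu\cdot6\nu n\le\frac{48\nu^2}\mu\,w_s\le\frac{w_s}{100}.$$
The last claim follows from $|m-m'|\le N$. ∎

**Lemma C.4.** If $\mu(\pi)\ge\mu$, then $R(\pi)\ge1/N$, condition (C1) holds, and
$$\sum_sg_{s,\tau_s}(\pi)\ge\frac\mu{13\Lambda S}\,(1-R(\pi)).$$

*Proof.* The first claim follows from $m_S>0$.

Fix $s$ and keep the notation of the preceding proof. Set $z_j=m^j+n\langle G_s,Y^j\rangle/w_s$. By (6), $Q_s(j)$ equals $w_sz_j/N$ plus a term independent of $j$. By (8) and (10),
$$|z_j-m^j|\le16\nu^2(n+m)/\mu\le16\lambda(1+m)/\mu.$$
By (7), $18\lambda(1+m)/\mu\le72\lambda m_s/\mu^2\le m_s/10$. Using (10) and $m_s=\sum_j\pi_s(j)m^j$, we obtain
$$|z_j|\le m_s/10\quad(j\ne\tau_s),\qquad|p_sz_{\tau_s}-m_s|\le m_s/10.$$
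The $\pi_s$-average of $z$ is thus at least $0.8\,m_s$, which exceeds $z_j$ for every wrong task $j$. This proves (C1).

The same bounds give $p_s(z_{\tau_s}-z_j)\ge0.8\,m_s$ for wrong $j$. Hence
$$g_{s,\tau_s}=\frac{p_s}R\sum_{j\ne\tau_s}\pi_s(j)\big(Q_s(\tau_s)-Q_s(j)\big)\ge0.8\,(1-p_s)\,w_s\,\frac{m_s}{NR}.\tag{11}$$
By part 3 of Lemma C.1 and $m_s\ge\mu/2$,
$$NR=1+m_S\le1+m_s+\Lambda S\le5\Lambda S\,m_s/\mu.\tag{12}$$

Let $\pi^{(s)}$ follow $\tau$ through step $s$ and $\pi$ afterwards. Let $X^*_s$ be the law of the pair under $\tau$. By Lemma C.3,
$$R(\pi^{(s)})-R(\pi^{(s-1)})=\sum_{j\ne\tau_s}\pi_s(j)\big\langle H_s,(\Phi_{\tau_s\tau_s}-\Phi_{j\tau_s})X^*_{s-1}\big\rangle\le2(1-p_s)w_s.$$
Summing over $s$ gives $1-R\le2\sum_s(1-p_s)w_s$. Combining this with (11) and (12) completes the proof. ∎

**Lemma C.5.** If $p_s'\ge p_s^2$ for all $s$, then $1-R(\pi')\le6(1-R(\pi))$.

*Proof.* Let $\varphi(s)=\max\{1-R(a):\mathrm{last}(a)\le s\}$. This function is nondecreasing, and $\varphi(0)=0$.

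The deterministic policy $\tau$ has local coverage $1$, so Lemma C.3 applies to its functions $H_s^*$. If $\mathrm{last}(a)\le s$, then (9) gives
$$1-R(a)=\langle H^*_s,X^*_s-X_s\rangle\le1.01\,w^*_s,$$
where $X_s$ is the law under $a$. If $\mathrm{last}(a)=s$, then $m_s+1\le\Lambda\le N/2$, and (9) gives $1-R(a)\ge0.49\,w_s^*$. Hence every $a$ satisfies
$$\varphi(\mathrm{last}(a))/3\le1-R(a)\le\varphi(\mathrm{last}(a)).$$
Finally,
$$\mathbb E_\pi\,\varphi(\mathrm{last}(a))=\sum_s\big(\varphi(s)-\varphi(s-1)\big)\Big(1-\prod_{i\ge s}p_i\Big).$$
Replacing $\pi$ by $\pi'$ at most doubles each term. ∎

### C.4 Completing the Proof

Let $\mu=\mu(\pi^0)$ and $\ell=\log(e/\mu)$. For $\pi\in\mathcal P$, induction in Definition 5.3 gives $\mu_s(\pi)\ge\mu_s(\pi^0)^\xi$. Thus $\mu(\pi)\ge\mu^\xi\ge\mu/2$.

Since $\lambda\le(\mu/2)^2/1000$, Lemmas C.4 and C.5 apply with $\mu/2$. They verify the conditions of Lemma A.1 for $\mathcal E=1-R$ and $\gamma=\mu/(26\Lambda S)$. As $p_{\min}\ge\mu$, the error bound follows. The rollout count is given in Appendix A.

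By (G3), the two values agree with probability at most $\Lambda/N$ after a wrong step. Each later step raises this probability by at most $\Lambda/N$. Hence $R(a)\le\Lambda S/N$ for all $a\ne\tau$. When $S\le N/(2\Lambda)$, this gives $1-R(\pi)\ge\mathbb P_\pi(a\ne\tau)/2$. ∎

## D. Proof of Theorem 5.5

To *shuffle* a library, replace each map $\sigma_j(\cdot,c)$ by $\rho\circ\sigma_j(\cdot,c)\circ\rho'$, using independent uniform permutations $\rho,\rho'$ for every pair $(j,c)$. Shuffling preserves each $b_j$.

**Lemma D.1.** Take $J\le N$ binary operations such that every value has at most $L$ preimages under each $\sigma_j(\cdot,c)$. Put
$$x=\log(6N^5),\qquad\nu=6L\sqrt{x/N},\qquad\Lambda=6L+2x.$$
If $\Lambda\le N/2$, the shuffled library is $(\nu,\Lambda)$-generic with probability at least $1-1/N$.

*Proof.* **(G1).** Let $M_{j,c}$ be the $0/1$ matrix of the shuffled map. The matrix $M_{j,c}M_{j,c}^\top$ is diagonal and lists the preimage counts, so $\|M_{j,c}\|\le\sqrt L$. The operator
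$$\Phi_{jj'}=\frac1N\sum_cM_{j,c}\otimes M_{j',c}$$
has expectation $\bar\Phi_{jj'}$. Its summands are independent and have norm at most $2L$ after centering.

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3, applied to the Hermitian dilation). It states that independent centered $d\times d$ matrices $Z_1,\dots,Z_N$ with norms at most $A$ satisfy
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge z\Big)\le2d\,e^{-z^2/(8NA^2)}.$$
Thus (G1) fails for a given pair of tasks with probability at most $2N^2e^{-N\nu^2/(32L^2)}\le2N^2e^{-x}$.

**(G2).** For $j\ne j'$ and fixed $c$, the variable $N\,\mathbb P_{y,y'}(\sigma_j(y,c)=\sigma_{j'}(y',c))$ lies in $[0,L]$ and has mean $1$. These variables are independent over $c$. By Hoeffding's inequality, (G2) fails for a given pair with probability at most $2e^{-2N\nu^2/L^2}\le2e^{-x}$.

**(G3).** Fix $(j,y)\ne(j',y')$. The number of operands giving equal outputs is a sum of independent indicators. Its mean is $1$ if $j\ne j'$, and at most $N(L-1)/(N-1)\le L$ if $j=j'$. Since $\Lambda$ is at least six times the mean, a Chernoff bound shows that this number exceeds $\Lambda$ with probability at most $2^{-\Lambda}\le e^{-x}$.

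The total failure probability is at most $(2N^4+2N^2+N^4)e^{-x}\le1/N$. ∎

Now draw a library of binary operations uniformly. A given value has at least $L$ preimages under a given map with probability at most $1/L!$. With $L=\lceil\log N\rceil$, all preimage counts are therefore at most $L$, except with probability $N^3/L!=O(1/N)$.

Shuffling preserves the uniform law on libraries. By Lemma D.1, with probability $1-O(1/N)$ the library is generic with
$$\Lambda=O(\log N),\qquad\nu+\nu^2\sqrt N=O(N^{-1/2}\log^3N).$$

Each $\kappa_j$ is an average of $N\binom N2$ pairwise independent Bernoulli$(1/N)$ variables. So $\mathbb E\,b_j=1-1/N$ and $\mathrm{Var}(b_j)\le2/N^2$. By Chebyshev's inequality and a union bound, all $b_j\ge1/2$ with probability $1-O(1/N)$.

Fix a library with both properties. Every target and every admissible base model have $\mu\ge p_{\min}/2\ge N^{-1/5}/2$. The hypothesis of Theorem 5.4 thus holds for large $N$. Apply it with $\delta/2$ in place of $\delta$, with $\eta=1$, $T=\tilde O(S^2/(p_{\min}\epsilon))$, and the smallest $B$ allowed by (2). ∎

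## E. Proof of Proposition 6.1

The library is separated. Let $\omega=\gcd(k,N-1)$, the number of $k$-th roots of unity in $\mathbb F_N$.

Start from a uniform pair and apply target steps to both values. At every step the first value is uniform and independent of the difference, because both values receive the same fresh uniform shift. For a difference $z\ne0$, the equation $(y+z)^k=y^k$ has exactly $\omega-1$ solutions $y$, one for each $k$-th root of unity other than $1$. Therefore
$$1-r_s=\Big(1-\frac1N\Big)\Big(1-\frac{\omega-1}N\Big)^{S-s}\qquad(s\ge1).$$

If $\omega>1$, then $d_s\ge(1-r_s)(\omega-1)/N$ and $r_s\le(\omega-1)S/N$. Hence
$$h_s\ge p_sd_s/r_s\ge p_s(1-r_s)/S.$$
This gives $h\ge\epsilon p_{\min}/S$, and Theorem 5.2(a) applies.

If $\omega=1$, then $r_s=1/N$ for all $s\ge1$. The uniform base model has $h_S=(N-1)J^{-S}$. Apply Theorem 5.2(c) with $s=S$. ∎

## F. Proof of Theorem 6.2

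Let the interval be $I=\{i+1,\dots,i+k\}$. Fix a composition $a$, and let $D$ be the number of steps in $I$ at which it differs from $\tau$.

The law $X_i$ does not depend on $\tau_I$. Write $X_i=X^\circ+Z$, where $X^\circ$ is the product of the first marginal of $X_i$ with the uniform law. This decomposition is orthogonal. By Lemma C.2,
$$\|Z\|\le\|X_i\|\le\sqrt{(1+9\nu^2)/N}.$$

Propagate both parts through $I$. The target's tasks are reversible, so the second coordinate of $X^\circ$ stays uniform and independent of the first. The contribution $R^\circ(a)$ of this part to the reward therefore does not depend on $\tau_I$. By (G3),
$$R^\circ(a)\le\frac{1+\Lambda(S-i-k)}N\le\frac{\Lambda S}N.$$

The part $Z$ keeps total mass zero. By (G1), each wrong step multiplies its norm by at most $\nu$. Each correct step is an average of permutation matrices and does not increase its norm. By Lemma C.2, the nonconstant part of $H_{i+k}$ has norm at most $\sqrt{N(1+4\nu^2)}$. Hence, with $0^0=1$,
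$$|R(a)-R^\circ(a)|\le\sqrt{(1+9\nu^2)(1+4\nu^2)}\;\nu^D\le2\nu^D.$$
For every fixed $a$, we have $\mathbb E_{\tau_I}\nu^D\le(1/K+\nu)^k$.

Run the learner in a null environment with acceptance probabilities $R^\circ$. Its choices there are independent of $\tau_I$. Couple this run with the real one until their bits first differ, and treat one rollout of the output policy as query $q+1$. The runs disagree with probability at most $2(q+1)(1/K+\nu)^k$. The last null rollout succeeds with probability at most $\Lambda S/N$. Adding the two bounds proves the theorem. ∎
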